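# Convergence Rate and Transmission Limits of Event-Triggered Control without Acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case performance of model-based event-triggered control without acknowledgements is studied. At most $M-1$ successive packets are lost, and the threshold decays at a rate $\alpha$ below that of the ideal closed loop. Two classes of models are considered: scalar holds, which include the zero-order hold, and models of single-input plants with matched uncertainty. Let $\kappa$ be the decay rate of the model and $\mu$ that of the fastest open-loop mode. If $\kappa>\min\{\alpha,\mu\}$, the state converges at rate at least $\alpha$ and inter-event times are at least of order $1/M$. If $\kappa<\min\{\alpha,\mu\}$, $M\ge2$, the plant is unstable, and a spectral nondegeneracy condition holds, then the worst-case convergence rate over a ball of initial states is at most
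$$
\rho=\kappa+\frac{\alpha-\kappa}{1+q+\dots+q^{M-1}},\qquad q=\frac{\mu-\kappa}{\alpha-\kappa},
$$
and the worst-case number of transmissions grows at least like $e^{(\alpha-\rho)t}$. Both exponents are exact for scalar holds, and for matched plants with only one mode at least as fast as the model. An example with arbitrarily small model error has a single trajectory with no positive minimum inter-event time, contrary to an earlier guarantee. Finally, suppose that a zero-order hold is used and the feedback does not preserve the stable subspace of the plant. Then no memoryless threshold, in a class containing the usual absolute, relative and mixed ones, gives both convergence and a uniform minimum inter-event time for every $M$.

## I. Introduction

Event-triggered control saves communication by transmitting only when a state error reaches a threshold [1], [2]. Further savings are possible when a model of the plant predicts the state between updates [3]. A design of this kind is useful only if its transmissions remain separated in time. This is harder to ensure over a lossy network, where the error seen by the sensor differs from the error that drives the plant.

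Packet dropouts have been handled in several ways. The schemes in [4], [5] use acknowledgement (ACK) messages. In [6], [7] the triggering parameters are tied to a Maximum Allowable Number of Successive Dropouts (MANSD), and [7] includes a design without ACK messages that keeps track of auxiliary variables. Reference [8] combines an exponentially decaying threshold with a time-out. It observes that, without the time-out, an integrator agent may fall silent after a lost packet. A related effect, called sticking, is known in event-based PI control [9]. On the negative side, [10] shows that arbitrarily small disturbances or noise can destroy the minimum inter-event time of common triggers.

The closest work is that of Garcia and Antsaklis [11]. Their scheme uses the threshold $\beta e^{-\alpha t}$ with no ACK messages, no time-out, and no knowledge of the MANSD. They state that the error at the controller stays within a constant multiple of the threshold, for both the model-based and the zero-order-hold (ZOH) implementations. From the model-based bound they derive convergence at rate $\alpha$ and a positive minimum inter-event time, for every $\alpha$ below the decay rate of the ideal closed loop.

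The present paper examines how far such guarantees can go. The obstruction comes from the *stable* open-loop modes. After a loss, a stable mode can carry the plant toward a trajectory that the sensor's model predicts well. Events then become rare while the threshold keeps shrinking. When a packet finally arrives, the state is far above the threshold and a burst of transmissions follows. No disturbance or noise is involved.

For scalar holds and for single-input plants with matched uncertainty, Theorem 1 shows that the conclusions of [11] hold if the model is faster than the threshold or faster than every open-loop mode. Theorem 2 shows that, for nondegenerate unstable plants, they fail by an exponential factor if the model is slower than both the threshold and the fastest mode. It gives the exact exponents for scalar holds and for matched plants with one fast mode. Theorem 3 constructs a failure along a single trajectory. Theorem 4 shows that the usual memoryless thresholds cannot repair the ZOH scheme for all values of the MANSD at once, when the feedback does not preserve the stable subspace. We are not aware of earlier lower bounds of this type.

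Section II describes the system. Section III analyzes the errors caused by dropouts and proves the positive result. Section IV presents the lower bounds and the matching upper bounds. Examples and conclusions follow in Sections V and VI.

## II. Problem Statement

We use the architecture of [11]. The plant, the sensor model, and the controller model are
$$
\dot x=Ax+Bu,\quad u=Kx_c,\qquad \dot x_s=Fx_s,\qquad \dot x_c=Fx_c, \tag{1}
$$
where $x\in\mathbb R^n$ and $F=\hat A+\hat BK$ is built from the nominal matrices. The ZOH corresponds to $F=0$. Write $L=BK$ and $A_c=A+L$, and define
$$
\kappa=-\max\operatorname{Re}\operatorname{spec}F,\qquad
\mu=-\min\operatorname{Re}\operatorname{spec}A,\qquad
\bar\alpha=-\max\operatorname{Re}\operatorname{spec}A_c .
$$
Throughout, $F$ is Hurwitz or zero, and $0<\alpha<\bar\alpha$.

The state errors are $e_s=x_s-x$ and $e_c=x_c-x$. Events occur at $t_0=0$ and at
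$$
t_{i+1}=\inf\{t>t_i:\ \|e_s(t)\|>\theta(t)\},\qquad \theta(t)=\beta e^{-\alpha t},\quad\beta>0. \tag{2}
$$
At each event $x_s$ is reset to $x$ and a packet is sent. If the packet is received, $x_c$ is also reset to $x$. The packet at $t_0$ is received. A *reception interval* extends from one reception up to, but not including, the next.

Fix $R>0$. An *$M$-run* is a solution with $\|x(0)\|\le R$ in which at most $M-1$ successive packets are lost. The worst-case state, transmission count, and inter-event time are
$$
X(t)=\sup\|x(t)\|,\qquad N(t)=\sup\#\{i:0<t_i\le t\},\qquad \delta(t)=\inf\{t_{i+1}-t_i:\ t_{i+1}\le t\},
$$
where the suprema and the infimum range over all $M$-runs.

We consider two classes of models.

* **(H) Scalar hold.** $F=-\kappa I$, with any number of inputs. The case $\kappa=0$ is the ZOH.
* **(S) Single input with matched uncertainty.** $B$ is a column, and $\hat B$ and the columns of $\hat A-A$ are multiples of $B$. Then $F=A+Bh$ for some row $h$. This covers plants in companion form with uncertain coefficients.

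The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the matrices and on $\alpha,\beta,R$, but not on time or on the run. In Section III they are also independent of $M$.

## III. Packet Dropouts Analysis

Define the residual $r$ and the prediction error $E$ by
$$
r=\dot x-Fx=(A_c-F)x+Le_c,\qquad
E(t',t)=x(t)-e^{F(t-t')}x(t')=\int_{t'}^te^{F(t-\sigma)}r(\sigma)\,d\sigma .
$$
Between events, $\dot e_s=Fe_s-r$. At an event $t_i>0$, the error $e_s$ jumps to zero from a value of norm $\theta(t_i)$. Therefore
$$
E(t',t)=e^{F(t-t')}e_s(t')-e_s(t)-\sum_{t'<t_i\le t}e^{F(t-t_i)}e_s(t_i^-).
$$
In particular, if $0\le t-t'\le1$ and $(t',t]$ contains $k$ events, then
$$
\|E(t',t)\|\le C(k+1)\theta(t). \tag{3}
$$
If $t_*$ is the last reception up to time $t$, then $e_c(t)=-E(t_*,t)$. This gives the following estimate from [11], in which the sum has at most $M-1$ terms:
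$$
\|e_c(t)\|\le\theta(t)+\sum_{t_*<t_i\le t}\|e^{F(t-t_i)}\|\,\theta(t_i). \tag{4}
$$

The next proposition is the standard argument for exponential thresholds [4], [11], with the decay rate left free.

**Proposition 1.** *Suppose that an $M$-run satisfies $\|e_c(t)\|\le\Gamma e^{-\gamma t}$, where $\Gamma\ge1$ and $0\le\gamma\le\alpha$. Then*
$$
\|x(t)\|\le C\Gamma e^{-\gamma t},\qquad t_{i+1}-t_i\ge c\,\Gamma^{-1}e^{-(\alpha-\gamma)t_{i+1}} .
$$

*Proof.* The first bound follows from $\dot x=A_cx+Le_c$ and $\gamma\le\alpha<\bar\alpha$. It implies $\|r(t)\|\le C\Gamma e^{-\gamma t}$. If $t_{i+1}-t_i\le1$, then
$$
\theta(t_{i+1})=\|E(t_i,t_{i+1})\|\le C\Gamma(t_{i+1}-t_i)e^{-\gamma t_{i+1}},
$$
which gives the second bound. Longer intervals satisfy it for any $c\le1$. $\square$

Since $e^{Ft}$ is bounded for $t\ge0$, (4) always allows $\gamma=0$. Hence events never accumulate in finite time.

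The property that unites the two classes of models is that the residual contains only the open-loop modes of the plant. Let $\chi$ be the characteristic polynomial of $A$, let $D=d/dt$, and put $|r|_t=\sum_{k=0}^{n-1}\|r^{(k)}(t)\|$.

**Proposition 2.** *Under (H) or (S), $\chi(D)r=0$ on every reception interval. If $[t-1,t]$ lies in a reception interval of an $M$-run, then*
$$
|r|_t\le CM\theta(t). \tag{5}
$$

*Proof.* Under (H), $r=(A+\kappa I)x+Lx_c$. Differentiating and using $\dot x=r-\kappa x$ gives $\dot r=Ar$, so $\chi(D)r=0$.

Under (S), $r=B(u-hx)$. The characteristic polynomial of $F=A+Bh$ is
$$
\chi_F(z)=\chi(z)-h\operatorname{adj}(zI-A)B .
$$
The plant equation gives $\chi(D)x=\operatorname{adj}(DI-A)Bu$. Hence $\chi(D)(u-hx)=\chi_F(D)u$. This vanishes because $u=Kx_c$ and $\dot x_c=Fx_c$.

The solutions of $\chi(D)r=0$ form a finite-dimensional, shift-invariant space. On this space, both $|r|_1$ and
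$$
\max_{0\le\tau\le1}\Big\|\int_0^\tau e^{F(\tau-\sigma)}r(\sigma)\,d\sigma\Big\|
$$
are norms. They are therefore equivalent, and (5) follows from (3). $\square$

**Theorem 1.** *Assume that either (a) $\kappa>\alpha$, or (b) $\kappa>\mu$ and one of (H), (S) holds. Then, for every $M\ge1$, all $M$-runs satisfy*
$$
\|e_c(t)\|\le CMe^{-\alpha t},\qquad \|x(t)\|\le CMe^{-\alpha t},\qquad t_{i+1}-t_i\ge c/M .
$$

*Proof.* By Proposition 1 it suffices to bound $e_c$. In case (a), $\|e^{Ft}\|\le Ce^{-\alpha t}$ and the bound is immediate from (4).

In case (b), let $t_*$ be the last reception. If $t<t_*+1$, use (3). Otherwise choose $\mu<\mu'<\kappa'<\kappa$. Solving $\chi(D)r=0$ backward from $t$ gives $\|r(\sigma)\|\le Ce^{\mu'(t-\sigma)}|r|_t$ for $t_*\le\sigma\le t$. By (5),
$$
\|e_c(t)\|=\|E(t_*,t)\|\le C|r|_t\int_{t_*}^te^{-(\kappa'-\mu')(t-\sigma)}d\sigma\le CM\theta(t).\qquad\square
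$$

## IV. Convergence Rate and Minimum Inter-event Time

We now turn to the case $\kappa<\min\{\alpha,\mu\}$. Define
$$
q=\frac{\mu-\kappa}{\alpha-\kappa},\qquad S_j=1+q+\dots+q^{j-1},\qquad \rho=\kappa+\frac{\alpha-\kappa}{S_M}. \tag{6}
$$
For $M\ge2$ we have $\kappa<\rho<\alpha$. The following nondegeneracy condition will be used.

* **(G)** The eigenvalues of $A$ with real part $-\mu$ are simple. In case (H), they are not eigenvalues of $A_c$. In case (S), the eigenvalues of $F$ with real part $-\kappa$ are simple, and $F$ shares no eigenvalue with $A$, $\hat A$, or $A_c$.

Under (G), $\|e^{Ft}\|\le Ce^{-\kappa t}$. Also, by Proposition 2, for $\sigma\le t$ in the same reception interval,
$$
\|r(\sigma)\|\le Ce^{\mu(t-\sigma)}|r|_t . \tag{7}
$$

**Theorem 2.** *Assume (H) or (S), together with (G). Suppose that $A$ has an eigenvalue with positive real part, that $\kappa<\min\{\alpha,\mu\}$, and that $M\ge2$.*

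*(a) For all sufficiently large $t$,*
$$
X(t)\ge ce^{-\rho t},\qquad N(t)\ge ce^{(\alpha-\rho)t},\qquad \delta(t)\le Ce^{-(\alpha-\rho)t}.
$$

*(b) In case (H), and in case (S) if $A$ has only one eigenvalue with real part at most $-\kappa$, these bounds are sharp up to constant factors:*
$$
X(t)\le Ce^{-\rho t},\qquad N(t)\le Ce^{(\alpha-\rho)t},\qquad \delta(t)\ge ce^{-(\alpha-\rho)t}.
$$

The proof of part (a) uses plant trajectories that approach a trajectory of the model. Let $W$ be the real invariant subspace of $A$ associated with an eigenvalue $\nu$ of real part $-\mu$ and its conjugate.

**Proposition 3.** *Under the hypotheses of Theorem 2 there is a matrix $Q$ such that, for every $y\in\mathbb R^n$,*
$$
x(t)=e^{At}y+e^{Ft}Qy,\qquad x_c(t)=e^{Ft}(I+Q)y \tag{8}
$$
*solve (1) with $x_c(0)=x(0)$. Moreover, some $w\in W$ satisfies $\|e^{Ft}Qw\|\ge ce^{-\kappa t}$ for all $t\ge0$.*

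*Proof.* Substitution shows that (8) is a solution provided that
$$
(F-A_c)e^{Ft}Q=Le^{Ft}\quad\text{for all }t. \tag{9}
$$

Under (H), take $Q=-(\kappa I+A_c)^{-1}L$, which exists because $\kappa<\bar\alpha$. If $L$ vanished on $W$, then $\nu$ would be an eigenvalue of $A_c$. So some $w\in W$ has $Qw\ne0$, as required.

Under (S), $F-A_c=B(h-K)$. The pair $(h-K,F)$ is observable, since an unobservable eigenvector would give a common eigenvalue of $F$ and $A_c$. Thus $z\mapsto(h-K)e^{Ft}z$ is a bijection from $\mathbb R^n$ onto the scalar solutions of $\chi_F(D)f=0$. Since $Ke^{Ft}y$ is such a solution, we can define $Qy$ by $(h-K)e^{Ft}Qy=Ke^{Ft}y$. This gives (9).

Let $\lambda$ be an eigenvalue of $F$ with real part $-\kappa$, with left and right eigenvectors $\ell$ and $v$. Let $w_\nu$ be an eigenvector of $A$ for $\nu$. Since $A$ and $F=A+Bh$ share no eigenvalue, $\ell B\ne0$ and $hw_\nu\ne0$. Therefore
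$$
(\lambda-\nu)\,\ell w_\nu=\ell(F-A)w_\nu=(\ell B)(hw_\nu)\ne0 .
$$
So the real or the imaginary part of $w_\nu$ is a vector $w\in W$ with $\ell w\ne0$. Also $Kv\ne0$, because $\lambda$ is not an eigenvalue of $\hat A$. Comparing the coefficients of $e^{\lambda t}$ in (9) gives
$$
(\ell Qw)(F-A_c)v=(\ell w)BKv\ne0 .
$$
Hence $\ell Qw\neq0$, and the claim follows from $|\ell e^{Ft}Qw|=e^{-\kappa t}|\ell Qw|$. $\square$

*Proof of Theorem 2(a).* Let $T$ be large. We construct a run whose first reception after $t_0$ occurs shortly after $T$.

Let $W_u$ be the invariant subspace of $A$ for the eigenvalues with positive real part, and fix a unit vector $v_u\in W_u$. For $\varepsilon,\eta>0$ to be chosen, put
$$
w_T=\eta\,\theta(T)e^{-AT}v_u,\qquad y=\varepsilon w+w_T,\qquad p(t)=e^{At}y .
$$
Since $e^{-At}$ is bounded on $W_u$ for $t\ge0$,
$$
\|e^{At}w_T\|\le C\eta\,\theta(T)\ \ (t\le T),\qquad \|e^{At}w_T\|\ge c\eta\,\theta(T)\ \ (t\ge T). \tag{10}
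$$
Start from $x(0)=(I+Q)y$. Drop the packets sent at $t_1,\dots,t_{M-1}$ and deliver all the others. Then (8) holds on $[0,t_M)$.

*Step 1: $t_M>T$.* For $j<M$ and $t\in[t_j,t_{j+1})$, the term $e^{Ft}Qy$ cancels from the sensor error:
$$
e_s(t)=e^{F(t-t_j)}p(t_j)-p(t).
$$
Fix $\eta$ small, independently of $T$. Using (10), $\|e^{At}w\|\le Ce^{-\mu t}$, and $\mu>\kappa$, we obtain for $t\le T$
$$
\|e_s(t)\|\le C_0\,\varepsilon\,e^{-\kappa t-(\mu-\kappa)t_j}+\tfrac12\theta(T).
$$
If $t_{j+1}\le T$, the left side reaches $\theta(t_{j+1})\ge\theta(T)$ at that event. Therefore
$$
t_{j+1}\ge\Lambda+q\,t_j,\qquad \Lambda=\frac1{\alpha-\kappa}\ln\frac{\beta}{2C_0\varepsilon}.
$$
Choose $\varepsilon$ so that $\Lambda=T/S_M+1$. Then $t_M\le T$ would imply $t_M\ge S_M\Lambda>T$, so $t_M>T$. With this choice, $\varepsilon e^{-\kappa T}$ is a constant multiple of $e^{-\rho T}$. Also $\|x(0)\|\le R$ for large $T$.

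*Step 2: $t_M\le T+C$.* On $[0,t_M)$ we have $r^{(k)}=(A-F)A^kp$. The seminorm $z\mapsto\sum_{k<n}\|(A-F)A^kz\|$ is a norm on $W\oplus W_u$. Indeed, its kernel there is an $A$-invariant subspace on which $A=F$, whereas no eigenvalue of $A$ on $W\oplus W_u$ is an eigenvalue of $F$. Hence, for $T\le t<t_M$, (5) and (10) give
$$
C\theta(t)\ge|r|_t\ge c\|p(t)\|\ge c\|e^{At}w_T\|\ge c\,\theta(T).
$$
It follows that $t_M\le T+C_1$ for a constant $C_1$.

*Step 3: the state is large.* For $T\le t\le t_M$, Proposition 3 gives
$$
\|x(t)\|\ge c\varepsilon e^{-\kappa T}-C\varepsilon e^{-\mu T}-C\theta(T)\ge ce^{-\rho T}
$$
once $T$ is large, because $\mu>\kappa$ and $\alpha>\rho$. Taking $t=T$ proves the bound on $X$.

*Step 4: many events follow.* Let $k$ be the number of events in $(t_M,t_M+1]$. After $t_M$ every packet is received, so $\|e_c\|=\|e_s\|\le\theta$. For $0\le\tau\le1$ we thus have
$$
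\|x(t_M+\tau)-e^{A_c\tau}x(t_M)\|\le C\theta(T),\qquad
\|x(t_M+\tau)-e^{F\tau}x(t_M)\|\le C(k+1)\theta(T),
$$
where the second estimate is (3). The matrices $A_c$ and $F$ share no eigenvalue, so $z\mapsto\max_{0\le\tau\le1}\|(e^{A_c\tau}-e^{F\tau})z\|$ is a norm. Therefore $\|x(t_M)\|\le C(k+1)\theta(T)$.

By Step 3, $k\ge ce^{(\alpha-\rho)T}$ for large $T$. One of these $k$ inter-event times is at most $1/k$. The bounds on $N$ and $\delta$ follow by taking $t=T+C_1+1$. $\square$

For the converse we need to know what a long silence implies about the residual.

**Proposition 4.** *Under the hypotheses of Theorem 2(b), if $t\ge t_i+1$ and there is no event in $(t_i,t)$, then*
$$
|r|_{t_i}\le Ce^{\kappa(t-t_i)}\theta(t).
$$

*Proof.* Under (H), for $\sigma\in(t_i,t)$,
$$
\dot e_s-Ae_s=-(A+\kappa I)x_s-Lx_c=-e^{-\kappa(\sigma-t_i)}r(t_i).
$$
Integrating over $[t-1,t]$ gives $e^{-\kappa(t-t_i)}\|r(t_i)\|\le(2+\|A\|)\theta(t-1)$. The claim follows because $\dot r=Ar$.

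Under (S), take $\lambda$ and $\ell$ as in the proof of Proposition 3. Since $\chi(\lambda)\ne0$, the operator $D-\lambda$ is invertible on the complex solutions of $\chi(D)\psi=0$. Let $\psi$ be the solution with $\dot\psi-\lambda\psi=\ell r$. Then
$$
\ell e_s(\sigma)=e^{\lambda(\sigma-t_i)}\psi(t_i)-\psi_1(\sigma)-\psi_2(\sigma).
$$
Here $\psi=\psi_1+\psi_2$, where $\psi_1$ is a multiple of $e^{-\mu\sigma}$ and $\psi_2$ contains the remaining modes of $A$. Those modes all have real part greater than $-\kappa$.

The three terms lie in linearly independent, finite-dimensional, shift-invariant spaces, and their sum is at most $C\theta(t)$ on $(t-1,t)$. So each term, with its first $n$ derivatives, is at most $C\theta(t)$ there.

Propagating the first and third terms back to $t_i$ bounds $\psi(t_i)$, and also $\psi_2$ and its derivatives at $t_i$, by $Ce^{\kappa(t-t_i)}\theta(t)$. The same bound then holds for $\psi_1(t_i)=\psi(t_i)-\psi_2(t_i)$, and hence for the derivatives of $\psi_1$ at $t_i$. Since $r=B(\dot\psi-\lambda\psi)/(\ell B)$, the claim follows. $\square$

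*Proof of Theorem 2(b).* Consider a reception at $t_*$, and write the subsequent event times as $t_*+\tau_1<t_*+\tau_2<\cdots$. Suppose that the first $j\ge1$ of these packets are lost, and let $\tau$ be finite with $\tau_j+1\le\tau\le\tau_{j+1}$. By (7) and Proposition 4,
$$
\begin{aligned}
\theta(t_*+\tau_1)=\|E(t_*,t_*+\tau_1)\|
&\le C|r|_{t_*+\tau_j}\int_0^{\tau_1}e^{-\kappa(\tau_1-\sigma)}e^{\mu(\tau_j-\sigma)}d\sigma\\
&\le Ce^{-\kappa\tau_1+\mu\tau_j+\kappa(\tau-\tau_j)}\,\theta(t_*+\tau).
\end{aligned}
$$
Taking logarithms gives $\tau\le\tau_1+q\tau_j+C$. Thus $\tau_{j+1}$ is finite and
$$
\tau_{j+1}\le\max\{\tau_j+1,\ \tau_1+q\tau_j+C\}.
$$
Since $S_{j+1}=1+qS_j\ge S_j$, induction gives $\tau_j\le S_j\tau_1+C$ up to and including the next reception.

Let $t$ lie in this reception interval and put $t'=t_*+\tau_1$. If $t<t'$, then $\|e_c(t)\|\le\theta(t)$. Otherwise $t\le t_*+S_M\tau_1+C\le S_Mt'+C$, and (4) yields
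$$
\|e_c(t)\|\le\theta(t)+Ce^{-\kappa t}e^{-(\alpha-\kappa)t'}\le Ce^{-\rho t}.
$$
Proposition 1 with $\gamma=\rho$ gives the bounds on $X$ and $\delta$. Each interval $(k-1,k]$ then contains at most $Ce^{(\alpha-\rho)k}$ events, and summing over $k$ gives the bound on $N$. $\square$

The run used in Theorem 2(a) depends on the horizon $T$. This leaves open whether each run has a minimum inter-event time of its own. The next result shows that it need not.

**Theorem 3.** *Assume (H), $\kappa<\min\{\alpha,\mu\}$, and $M\ge2$. Suppose that a real unit vector $w$ satisfies $Aw=-\mu w$ and $Lw=-k_0w$ with $k_0>0$. Then there is one $M$-run with reception times $s_m\to\infty$ such that*
$$
\|e_c(s_m^-)\|\ge\|x(s_m)\|\ge e^{-(\rho+o(1))s_m},
$$
*and the inter-event time that begins at $s_m$ is at most $e^{-(\alpha-\rho-o(1))s_m}$. In particular, $\|e_c\|/\theta$ is unbounded and $\inf_i(t_{i+1}-t_i)=0$.*

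*Proof.* See Appendix A.

Consequently, the factors $\Delta$ and $\Delta^{zoh}$ in Theorems 1 and 3 of [11] cannot in general be constants, even ones that depend on the run. The minimum inter-event time in Theorem 2 of [11] needs an additional hypothesis, such as those of our Theorem 1.

The argument in [11] relies on exponential growth of the state between receptions. It excludes the possibility that $(x,x_c)$ starts in the stable subspace of the joint dynamics. However, if $F$ is Hurwitz and $A$ has $n_s$ stable eigenvalues, this subspace has dimension $n+n_s$. It therefore meets the diagonal $x=x_c$ in dimension at least $n_s$. Our results do not contradict convergence to zero or the absence of finite accumulation times.

One may try to repair the ZOH scheme by replacing $\theta(t)$ in (2) with another memoryless threshold $\Theta(t,x_s,x)$. Call $\Theta\ge0$ *regular* if it is continuous, nonincreasing in $t$, positive when $x_s\ne0$ and $x\ne0$, and satisfies, for some constant $C_\Theta$,
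$$
\Theta(t,y',z')\le C_\Theta\,\Theta(t,y,z)\quad\text{whenever }\|y'\|\le2\|y\|,\ \|z'\|\le2\|z\|. \tag{11}
$$
Every continuous, positive, nonincreasing function of time is regular. So are the relative thresholds proportional to $\|x\|$ or $\|x_s\|$, and all finite sums, products, maxima and minima of regular thresholds.

**Theorem 4.** *Let $F=0$, and suppose that the stable subspace $W_s$ of $A$ is not invariant under $L$. For every regular threshold there is an $M$ such that either some $M$-run does not converge to zero, or the infimum of the inter-event times over all $M$-runs is zero. If the threshold depends only on time, one can take $M=2$.*

*Proof.* See Appendix B.

For an unstable single-input plant, stabilizability forces $B\notin W_s$. The hypothesis then says only that $K$ does not vanish on $W_s$. Some hypothesis is needed: if every eigenvalue of $A$ has positive real part, Theorem 1(b) shows that the threshold in (2) works for all $M$.

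## V. Examples

*Example 1 (inverted pendulum).* Let
$$
A=\begin{bmatrix}0&1\\25&0\end{bmatrix},\quad
\hat A=\begin{bmatrix}0&1\\26&0\end{bmatrix},\quad
B=\hat B=\begin{bmatrix}0\\1\end{bmatrix},\quad
K=-\begin{bmatrix}29&4\end{bmatrix}.
$$
The model has a 4% error in one parameter. The eigenvalues of $F$ are $-1$ and $-3$, and $A_c$ has a double eigenvalue at $-2$. Thus (S) and (G) hold with $\kappa=1$, $\mu=5$, and $\bar\alpha=2$.

For $\alpha<1$, Theorem 1 gives inter-event times of at least $c/M$. For $\alpha=3/2$, which is allowed in [11], we have $q=8$. With isolated losses only ($M=2$), Theorem 2 shows that $X(t)$ has exact order $e^{-19t/18}$ and $N(t)$ has exact order $e^{4t/9}$. Without losses, $N(t)=O(t)$ by Proposition 1.

*Example 2 (a single trajectory).* For any $\eta>0$, let
$$
A=\operatorname{diag}(1,-1-2\eta),\quad \hat A=A+3\eta I,\quad B=\hat B=I,\quad K=\operatorname{diag}(-2-3\eta,-\eta),
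$$
and take $\alpha=1+\eta$. Then $A$ is unstable with distinct eigenvalues, $F=-I$, and $A_c=-(1+3\eta)I$. All the hypotheses of [11] hold, and the model error can be made arbitrarily small. Theorem 3 applies with $k_0=\eta$ and $q=2$. For every $M\ge2$, some $M$-run has no positive minimum inter-event time.

*Example 3 (lane following with a ZOH).* Take the vehicle of [11, Sec. V] at its nominal parameters, with unit steering gain and $\alpha=0.25$. The eigenvalues of $A$ are approximately $0$, $0$, $0.133$, and $-4.509$. Those of $A_c$ are approximately $-0.365$, $-1.76$, and $-1.13\pm2.48\mathrm i$. Theorem 2 applies with $\kappa=0$ and $q\approx18.04$.

The exact worst-case convergence rate is $\rho\approx0.013$ for $M=2$. For the value $M=5$ used in [11], it is $\rho\approx2.2\times10^{-6}$. These rates are attained from specially chosen initial states, so a typical simulation need not reveal them.

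## VI. Conclusions

Limits on event-triggered control without ACK messages or time-outs were established. For scalar holds and matched single-input models, the exponential threshold retains its convergence rate and a minimum inter-event time when $\kappa>\min\{\alpha,\mu\}$. Under the opposite strict inequality, isolated losses can force exponentially many transmissions for nondegenerate unstable plants. The exponents were determined exactly for scalar holds and for matched plants with one fast mode, where they worsen as that stable mode becomes faster. The boundary case $\kappa=\min\{\alpha,\mu\}$, the exact exponents for matched plants with several fast modes, and slow models outside the two classes are not settled here.

## Appendix A

*Proof of Theorem 3.* The line spanned by $w$ is invariant, and we work on it. Put
$$
a=\alpha-\kappa,\qquad b=\mu-\kappa,\qquad g=k_0/b,\qquad \phi(\tau)=(1+g)e^{-b\tau}-g .
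$$
Since $-(\mu+k_0)$ is an eigenvalue of $A_c$, we have $a<(1+g)b$.

Suppose that $x(t_*)=\zeta\theta(t_*)w$ at a reception, with $\zeta\ne0$. We call $\zeta$ the normalized state. Until the next reception,
$$
x(t_*+\tau)=\zeta\theta(t_*)e^{-\kappa\tau}\phi(\tau)w .
$$
The event offsets are determined by $\tau_0=0$ and
$$
|\zeta|\big(\phi(\tau_j)-\phi(\tau_{j+1})\big)=e^{-a\tau_{j+1}}. \tag{12}
$$
As functions of $\tau_{j+1}$, the left side increases from zero and the right side decreases to zero. So each $\tau_j$ is finite, unique, and continuous in $\zeta\ne0$. If the $j$th packet is the next one received, the new normalized state is
$$
f_j(\zeta)=\zeta\phi(\tau_j)e^{a\tau_j}.
$$
This function is odd and continuous for $\zeta\ne0$.

*Losses send small states to large ones.* From (12), $e^{-a\tau_{j+1}}\le(1+g)|\zeta|e^{-b\tau_j}$. Iterating gives
$$
a\tau_M\ge S_M\ln(1/|\zeta|)-C. \tag{13}
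$$
For small $|\zeta|$ we therefore have $\phi(\tau_M)\le-g/2$, and
$$
|f_M(\zeta)|\ge ce^{a(1-1/S_M)\tau_M}=ce^{(\alpha-\rho)\tau_M}. \tag{14}
$$
In particular, $|f_M(\zeta)|\to\infty$ as $\zeta\to0$.

*Receptions bring large states back.* By (12), $\tau_1$ is a decreasing bijection of $(0,\infty)$ as a function of $\zeta>0$, and $f_1=\phi(\tau_1)/(1-\phi(\tau_1))$. So $f_1$ is an increasing homeomorphism from $(0,\infty)$ onto $(-g/(1+g),\infty)$.

Bernoulli's inequality gives $\phi(\tau)\le e^{-(1+g)b\tau}<e^{-a\tau}$ for $\tau>0$, so $f_1(\zeta)<\zeta$. Define $z_0=0$ and $z_{p+1}=f_1^{-1}(z_p)$. This sequence increases, and it is unbounded because $f_1$ has no fixed point. For $p\ge1$, the map $f_1$ takes $[z_p,z_{p+1}]$ onto $[z_{p-1},z_p]$.

*Construction of the run.* We use the nested-interval method of one-dimensional dynamics [12]. It rests on the fact that if a continuous image of a compact interval contains $[y_1,y_2]$, then some compact subinterval has image exactly $[y_1,y_2]$.

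At stage $m$ we have a compact interval $J_m$ of normalized initial states and a finite loss pattern ending in a reception, with these properties:

* The time $T_m$ and the normalized state $Z_m$ of that reception are continuous on $J_m$.
* $|Z_m|$ maps $J_m$ onto $[0,d_m]$ for some $d_m>0$.

Begin with $J_1=[0,R/\beta]$ and the reception at time zero.

Let $\bar T=\max_{J_m}T_m$ and $d=\min\{d_m,e^{-m(\bar T+1)}\}$. By (14), there are $d'\in(0,d)$ and $p\ge1$ such that the image of $[d',d]$ under $|f_M|$ contains $[z_p,z_{p+1}]$. Applying the covering fact twice gives a compact interval $J_{m+1}\subset J_m$ on which $d'\le|Z_m|\le d$ and on which $|f_M(Z_m)|$ has image $[z_p,z_{p+1}]$.

Extend the pattern by $M-1$ losses followed by $p+1$ receptions. On $J_{m+1}$, the normalized states at the first $p$ of these receptions are nonzero. The last one is therefore continuous, as is its time, and its modulus has image $[0,z_1]$. This completes the induction.

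Choose an initial state in $\bigcap_mJ_m$ and use the limiting loss pattern. The result is an $M$-run. Let $s_m=T_m+\tau_M(Z_m)$ be the reception that ends the $m$th group of losses.

Since $0<|Z_m|\le e^{-m(T_m+1)}$, (13) shows that $s_m\to\infty$ and $T_m/s_m\to0$. By (14), the normalized state at $s_m$ has modulus at least $e^{(\alpha-\rho-o(1))s_m}$. This is the claimed bound on $\|x(s_m)\|$.

For large $m$ we have $\phi(\tau_M)<0$, so $1-\phi(\tau_M)>|\phi(\tau_M)|$ and $\|e_c(s_m^-)\|\ge\|x(s_m)\|$. Finally, (12) gives $\tau_1\le C/|\zeta|$ for large $|\zeta|$, which bounds the inter-event time that begins at $s_m$. Discarding finitely many $m$ completes the proof. $\square$

## Appendix B

*Proof of Theorem 4.* Suppose that, for every $M$, all $M$-runs converge to zero and have inter-event times at least $\delta_M>0$. Fix a unit vector $v$ and put $\psi(t,\varepsilon)=\Theta(t,\varepsilon v,\varepsilon v)$. By (11), $\Theta(t,y,z)$ is within constant factors of $\psi(t,\varepsilon)$ whenever $\|y\|$ and $\|z\|$ are within fixed factors of $\varepsilon$.

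*The threshold at a reception.* Let $y\ne0$ be received at time $t$ in an $M$-run. For $\tau<\delta_M$ there is no new event, and
$$
x(t+\tau)-y=\int_0^\tau e^{A\sigma}d\sigma\,A_cy .
$$
The matrix $A_c$ is invertible. Hence, for a small fixed $\tau<\delta_M$, this vector has norm between $c\tau\|y\|$ and $\|y\|$. Its norm also does not exceed the threshold. By (11) and monotonicity in time, there is $\gamma_M>0$, independent of the run, such that
$$
\psi(t,\|y\|)\ge\gamma_M\|y\|. \tag{15}
$$

*A stalled trajectory.* The subspace $W_s=AW_s$ is not invariant under $A_c$, and hence not under $A_c^{-1}$. Choose $w\in W_s$ with $y_0=A_c^{-1}Aw\notin W_s$. Let $0<\varepsilon\le\varepsilon_0=R/\|y_0\|$.

If $x(0)=\varepsilon y_0$ and all packets after $t_0$ are lost, then
$$
x(t)=\varepsilon\,(y_0-w+e^{At}w). \tag{16}
$$
This trajectory stays in $\varepsilon(y_0+W_s)$. Hence $c\varepsilon\le\|x(t)\|\le C\varepsilon$, and $\|\dot x(t)\|\le C\varepsilon e^{-\gamma t}$ for some $\gamma>0$. At each event,
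$$
\|x(t_i)-x(t_{i-1})\|\ge c\,\psi(t_i,\varepsilon). \tag{17}
$$
The trajectory has length at most $C\varepsilon$, so $(0,T]$ contains at most $C\varepsilon/\psi(T,\varepsilon)$ events. There are infinitely many events in total, since otherwise (16) would be a nonconvergent $M$-run for some $M$.

Define the nonincreasing function
$$
\omega(T)=\sup_{0<\varepsilon\le\varepsilon_0}\psi(T,\varepsilon)/\varepsilon\in(0,\infty].
$$

*Case 1: $\inf_T\omega(T)>0$.* There is an integer $J$ such that, for every $T$, some choice of $\varepsilon$ gives at most $J$ events in $(0,T]$. Let $t_i$ be the second event after $T$. Deliver its packet and all later ones. This is a $(J+2)$-run, and (17) gives
$$
\psi(t_i,\|x(t_i)\|)\le C\|x(t_i)-x(t_{i-1})\|\le Ce^{-\gamma T}\|x(t_i)\|.
$$
For large $T$ this contradicts (15) with $M=J+2$.

If $\Theta$ depends only on time, a small $\varepsilon$ gives no event in $(0,T]$, so $J=0$. Convergence of all $2$-runs already forces the two events used above. This proves the last assertion of the theorem.

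*Case 2: $\omega(T)\to0$.* Let $V(x)=x^\top Px$, where $A_c^\top P+PA_c=-I$. Choose $\sigma_0\in(0,1)$ with $2\sigma_0\|PL\|\le1$. Then $\dot V\le0$ whenever $\|e_c\|\le\sigma_0\|x\|$.

Choose $T_0$ with $C_\Theta\,\omega(T_0)\le\sigma_0/(1+\sigma_0)$. If $t\ge T_0$ and $\|x\|,\|x_s\|\le\varepsilon_0$, then
$$
\|e_s\|\le C_\Theta\,\omega(T_0)\max\{\|x\|,\|x_s\|\}\le\frac{\sigma_0}{1+\sigma_0}\big(\|x\|+\|e_s\|\big),
$$
and hence $\|e_s\|\le\sigma_0\|x\|$.

Take $\varepsilon$ so small that (16) lies in a sublevel set of $V$ contained in the open ball of radius $\varepsilon_0$. Drop the finitely many packets sent in $(0,T_0]$ and deliver all later ones. This is an $M$-run for some $M$.

From the first reception after $T_0$ onward, $e_c=e_s$ and $x_s$ is an earlier value of $x$. So both states remain in the sublevel set, and $\|e_s\|\le\sigma_0\|x\|$ persists. It follows that $\|\dot x\|\le C\|x\|$, and thus $x$ never vanishes.

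Since $x\to0$ and $\|x_s\|\le2\|x\|$, there are infinitely many receptions, at times $t_i\to\infty$. At each of them (15) gives $\omega(t_i)\ge\gamma_M$, which contradicts $\omega(T)\to0$. $\square$

## References

[1] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *41st IEEE Conference on Decision and Control*, 2002, pp. 2011–2016.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Transactions on Automatic Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

[3] E. Garcia and P. J. Antsaklis, "Model-based event-triggered control for systems with quantization and time-varying network delays," *IEEE Transactions on Automatic Control*, vol. 58, no. 2, pp. 422–434, 2013.

[4] M. Guinaldo, D. Lehmann, J. Sánchez, S. Dormido, and K. H. Johansson, "Distributed event-triggered control for non-reliable networks," *Journal of the Franklin Institute*, vol. 351, no. 12, pp. 5250–5273, 2014.

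[5] D. Lehmann and J. Lunze, "Event-based control with communication delays and packet losses," *International Journal of Control*, vol. 85, no. 5, pp. 563–577, 2012.

[6] X. Wang and M. Lemmon, "Event-triggering in distributed networked control systems," *IEEE Transactions on Automatic Control*, vol. 56, no. 3, pp. 586–601, 2011.

[7] V. Dolk and M. Heemels, "Event-triggered control systems under packet losses," *Automatica*, vol. 80, pp. 143–155, 2017.

[8] E. Garcia, Y. Cao, and D. W. Casbeer, "Decentralized event-triggered consensus over unreliable communication networks," arXiv:1511.07526, 2015.

[9] U. Tiberi, J. Araújo, and K. H. Johansson, "On event-based PI control of first-order processes," in *IFAC Conference on Advances in PID Control*, 2012.

[10] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Transactions on Automatic Control*, vol. 59, no. 10, pp. 2644–2656, 2014.

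[11] E. Garcia and P. J. Antsaklis, "Model-based event-triggered control over lossy networks," arXiv:2007.15181, 2020.

[12] T.-Y. Li and J. A. Yorke, "Period three implies chaos," *American Mathematical Monthly*, vol. 82, no. 10, pp. 985–992, 1975.
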